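\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The First Pareto Front of Dependent Dyads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many of the $n=\binom N2$ dyads of $N$ independent samples are Pareto-optimal, where a dyad is the vector of $d$ dissimilarities between two samples. Hsiao, Xu, Calder and Hero showed that a smooth piece of the boundary of the support contributes about $\gamma n^{(d-1)/d}$ Pareto points when the $n$ points are independent. They suggested that the same holds for dyads, which are dependent. We prove this under a single condition on two dyads that share a sample. The condition is \emph{sharp}: at the threshold the constant can change, and beyond it we determine the smallest and largest possible growth exponents. For bounded conditional densities we also obtain variance asymptotics and a central limit theorem. The variance contains a term that is absent for independent points and that can dominate when $d\ge3$. Finally, we prove the growth laws for the scalarization gap of dyads that had been observed in simulations.
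\end{abstract}

\section{Introduction}

When data samples are compared under $d$ criteria, each pair of samples gives a point of $\R^d$, called a \emph{dyad}. Pareto depth analysis \cite{hsiao12,hsiao16} detects anomalies by sorting the dyads into Pareto fronts. Its advantage over weighted sums of the criteria is measured by the number of points on the first front that no weighted sum selects. The main theorem of Hsiao et al.\ \cite[Theorem 1]{hsiao12} supplies the count: near a suitable piece of the boundary of the support, $n$ independent and identically distributed (i.i.d.)\ points have
\begin{equation}\label{eq:iid}
\gamma n^{\frac{d-1}{d}}+O\big(n^{\frac{d-2}{d}}\big)
\end{equation}
Pareto-optimal points on average, with $\gamma$ explicit. This theorem does not apply to dyads, since $n=\binom N2$ dyads are built from only $N$ samples. On the basis of a heuristic and of simulations, \cite[Appendix B]{hsiao12} suggests that the dependence can be ignored.

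In this paper we determine when it can. Let $p$ be the probability that a dyad dominates a given point, and let $r$ be the probability that two dyads with a common sample both do. We show that the leading term of \eqref{eq:iid} is correct for dyads if $r=o(p^{3/2})$, and that the error term is correct if $r=O(p^{3/2+1/d})$. Independent points are the special case $r=p^2$. Without any condition the suggestion is false, even when a single dyad is uniformly distributed. The exponent of $n$ can then be as small as $\frac{d-1}{2d}$ and as large as $1-\frac1{2d}$.

Fluctuations are more sensitive to dependence than the mean. Even when $r=O(p^2)$, the variance can be of order $n^{3/2-2/d}$, whereas for independent points it is of order $n^{1-1/d}$. We find its asymptotics and prove asymptotic normality in every dimension.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:fronts} states the results on the size of the first front, and Section \ref{sec:gap} applies them to linear scalarization. The proofs are collected in the appendices.

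\section{Related work}\label{sec:related}

The count of Pareto-optimal points in an independent sample goes back to Barndorff-Nielsen and Sobel \cite{bns}. Planar regions were treated by Devroye \cite{devroye}, Bai et al.\ \cite{bai}, and Barbour and Xia \cite{bx}. Hsiao et al.\ note that \eqref{eq:iid} also appears in an unpublished manuscript of Baryshnikov and Yukich. Yukich \cite[Theorem 2.5]{yukich} proved a law of large numbers, variance asymptotics and a central limit theorem in all dimensions, and Lachi\`eze-Rey, Schulte and Yukich \cite{lsy} sharpened the normal approximation. Recent work lets the dimension grow \cite{ij,bijm}. All of these papers concern i.i.d.\ or Poisson input. So does the Scalarization Gap Theorem of \cite{hsiao16}, whose extension to dyads is again supported only by experiments.

A second related area is Poisson approximation for functions of pairs. Our condition $r=o(p^{3/2})$ is the one under which Silverman and Brown \cite{sb} obtained a Poisson limit for the number of pairs in a single rare set; see also \cite{lm,dst}. These results describe a region containing few dyads. The Pareto front runs through about $n^{1-1/d}$ such regions. Its mean therefore requires error bounds that can be integrated over the depth, and its fluctuations depend on correlations between distant regions.

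For the fluctuations we use the Hoeffding decomposition and the Efron--Stein inequality \cite{es}, together with Chatterjee's normal approximation theorem \cite{chat08}. The idea of controlling second differences through an operator norm comes from \cite{chat09}. A competition between two variance terms, as in Theorem \ref{thm:clt}, is familiar for $U$-statistics whose kernel varies with the sample size \cite{jj}.

\section{Pareto fronts of dyads}\label{sec:fronts}

Fix $d\ge2$. Let $X_1,\dots,X_N$ be i.i.d.\ in an arbitrary measurable space, and let $U_{ij}=U_{ji}$, $i<j$, be independent uniform variables on $[0,1)$, independent of the samples. The dyads are
\[
D_{ij}=\Phi(X_i,X_j,U_{ij})\in\R^d,
\]
where $\Phi$ is measurable and symmetric in its first two arguments. If $\Phi$ ignores $U_{ij}$, these are the dyads of \cite{hsiao12}. If it ignores the samples, they are $n=\binom N2$ i.i.d.\ points. We assume that $D_{12}$ has a law $\mu$ with a density $f$ that vanishes outside a bounded open set $\Omega$.

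Write $w\preceq y$ if $w_l\le y_l$ for all $l$, and put
\[
Q_y=\{w\in\overline\Omega: w\preceq y\},\qquad p(y)=P(D_{12}\preceq y),\qquad r(y)=P(D_{12}\preceq y,\ D_{13}\preceq y).
\]
Since $r(y)=E[P(D_{12}\preceq y\mid X_1)^2]$, we have $p^2\le r\le p$. The first Pareto front $\F$ is the set of $\preceq$-minimal points of $\{D_{ij}\}$, and $\F_A=\F\cap A$.

Let $\nu$ be the inward unit normal to $\partial\Omega$. For $T\subset\partial\Omega$ let $T_h=\{z+t\nu(z):z\in T,\ 0<t\le h\}$. We call $t$ the \emph{depth} of $z+t\nu(z)$. Our geometric assumption is the following.

\begin{itemize}
\item[(A)] $T\subset\partial\Omega$ is a Borel set. In an open set $V\supset\overline T$, the domain $\Omega$ has a $C^2$ boundary, and $f$ is Lipschitz and bounded away from zero on $V\cap\Omega$. Every $z\in\overline T$ satisfies
\begin{equation}\label{eq:pareto}
\min_l\nu_l(z)>0\quad\text{and}\quad Q_z=\{z\}.
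\end{equation}
\end{itemize}
Throughout, $h>0$ is fixed and sufficiently small. With $f$ extended continuously to the boundary and $dz$ denoting surface measure, define
\[
\gamma(dz)=c_d\,f(z)^{\frac{d-1}{d}}\big(\nu_1(z)\cdots\nu_d(z)\big)^{\frac1d}\,dz,\qquad c_d=d^{-1}(d!)^{\frac1d}\Gamma(d^{-1}).
\]
The constant in \eqref{eq:iid} is $\gamma(T)$. The constants $c,C>0$, and those implied by $O(\cdot)$, may depend on the model, on $T$ and on $h$, but not on $N$.

\subsection{Expected size of the first front}

\begin{theorem}\label{thm:mean}
Assume \textup{(A)}.
\begin{enumerate}
\item[(i)] If $r(y)=o(p(y)^{3/2})$ as $p(y)\to0$ with $y\in V$, then
$E|\F_{T_h}|=(\gamma(T)+o(1))\,n^{\frac{d-1}{d}}$.
\item[(ii)] If $r\le Kp^{1+u}$ on $V$ for some $K$ and some $u\in(\frac12,1]$, then
\[
E|\F_{T_h}|=\gamma(T)\,n^{\frac{d-1}{d}}+O\Big(n^{\frac{d-2}{d}}+n^{\frac{d-1}{d}-(u-\frac12)}\Big).
\]
\end{enumerate}
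\end{theorem}

The results of this subsection are proved in Appendix \ref{app:mean}. Part (ii) gives \eqref{eq:iid} whenever $u\ge\frac12+\frac1d$. Unlike \cite{hsiao12}, we impose \eqref{eq:pareto} on the closure of $T$, and we do not track how the error depends on $\min_l\nu_l$. For the leading term in a smooth domain, however, no hypothesis on $T$ is needed.

\begin{corollary}\label{cor:global}
Let $\Omega$ have a $C^2$ boundary, let $f$ be Lipschitz and bounded away from zero on $\Omega$, and suppose that $r(y)=o(p(y)^{3/2})$ as $p(y)\to0$. Let $\mathcal P$ be the set of $z\in\partial\Omega$ satisfying \eqref{eq:pareto}. Then for every Borel set $T\subset\partial\Omega$,
\[
n^{-\frac{d-1}{d}}E|\F_{T_h}|\to\gamma(T\cap\mathcal P),\qquad\text{and}\qquad n^{-\frac{d-1}{d}}E|\F|\to\gamma(\mathcal P).
\]
\end{corollary}

We turn to stronger dependence. The case $u=0$ of the next theorem places no restriction on the dependence, because $r\le p$ always holds.

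\begin{theorem}\label{thm:sharp}
For $0\le u\le\frac12$ set
\[
\eta_+=2-\frac1{d(1-u)},\qquad
\eta_-=\begin{cases}\dfrac{d-1}{d(1-u)},&u\le 1/d,\\[8pt] 2-\dfrac1{du},&u\ge 1/d.\end{cases}
\]
If \textup{(A)} holds with $T$ nonempty and relatively open, and $r\le Kp^{1+u}$ on $V$, then for large $N$
\[
cN^{\eta_-}\le E|\F_{T_h}|\le CN^{\eta_+}.
\]
For every $d$ and $u$ there are dyads $\Phi(X_i,X_j)$ satisfying these hypotheses, with $f$ uniform, for which $E|\F_{T_h}|\ge cN^{\eta_+}$, and others for which $E|\F_{T_h}|=N^{\eta_-+o(1)}$. For $u=\frac12$ one can make $\liminf n^{-\frac{d-1}{d}}E|\F_{T_h}|$ arbitrarily large while keeping $f$ and $T$ fixed.
\end{theorem}

Both exponents equal the i.i.d.\ exponent $2-2/d$ at $u=\frac12$, and they lie strictly on either side of it for $u<\frac12$. Thus the power $\frac32$ in Theorem \ref{thm:mean} cannot be lowered, and $o(\cdot)$ cannot be replaced by $O(\cdot)$. In the examples, a few samples produce many dyads near $T$. These dyads form antichains in the first case and chains in the second.

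\subsection{Fluctuations of the first front}

We now assume a bounded conditional density.
\begin{itemize}
\item[(B)] Given $X_1=x$, the law of $D_{12}$ restricted to $V$ has a density $f(y\mid x)\le K$.
\end{itemize}
Together with (A), this gives $r\le Cp^2$ near $\overline T$, so \eqref{eq:iid} holds. Let $p(y\mid x)=P(D_{12}\preceq y\mid X_1=x)$. The influence of one sample on the front is described by
\[
\psi_N(x)=n^{\frac1d}\int_{T_h}e^{-np(y)}\big[f(y\mid x)-np(y\mid x)f(y)\big]\,dy .
\]

\begin{theorem}\label{thm:clt}
Assume \textup{(A)} and \textup{(B)}, with $T$ nonempty and relatively open. There is a constant $\sigma_d^2>0$, depending only on $d$, such that
\begin{equation}\label{eq:var}
\Var|\F_{T_h}|\sim\sigma_d^2\,\gamma(T)\,n^{1-\frac1d}+2\sqrt2\,\Var(\psi_N(X_1))\,n^{\frac32-\frac2d}.
\end{equation}
The Wasserstein distance from $(|\F_{T_h}|-E|\F_{T_h}|)/(\Var|\F_{T_h}|)^{1/2}$ to the standard normal law is at most
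\[
\frac{C(\log N)^C\,N^{1-2/d}}{(\Var|\F_{T_h}|)^{1/2}}=O\big((\log N)^CN^{-1/d}\big).
\]
\end{theorem}

The proof is given in Appendix \ref{app:clt}, where \eqref{eq:sigma} defines $\sigma_d^2$. For independent points $\psi_N$ is constant, and only the first term of \eqref{eq:var} remains, as in \cite{yukich}. If $f(\cdot\mid x)$ extends continuously from $\Omega$ to $T$ for almost every $x$, then \eqref{eq:simplex} below and dominated convergence show that $\psi_N$ converges boundedly to
\[
\psi(x)=\frac{d-1}{d}\int_T\frac{f(z\mid x)}{f(z)}\,\gamma(dz).
\]
Suppose that $\psi(X_1)$ is not almost surely constant. Then the two terms of \eqref{eq:var} have the same order when $d=2$, and the second dominates when $d\ge3$. In both cases the rate of normal approximation is $N^{-1/2}$ up to logarithms.

For example, let the samples be uniform on $(0,1)^d$, let $\delta_l$ be the absolute difference of the $l$th coordinates of two samples, and take the criteria $\delta_1,\dots,\delta_{d-1}$ and $\delta_d-\sum_{l<d}\delta_l$. Let $T$ be the part of the face $\delta_d=0$ on which $\frac12<\delta_l<\frac34$ for all $l<d$. Then $\psi$ is continuous, has positive mean, and vanishes where $x_1=\frac12$. Hence $\Var\psi(X_1)>0$.

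\section{Linear scalarization of dyads}\label{sec:gap}

Let $\L$ be the set of dyads that minimize some nonzero, nonnegative linear combination of the criteria. Two experiments in \cite[Appendix B]{hsiao12} estimate $E|\F\setminus\L|$ for samples uniform on $[0,1]^2$. We treat both settings here, with proofs in Appendix \ref{app:gap}.

\subsection{Dyads in a box}

\begin{theorem}\label{thm:box}
Let $\Omega=(0,1)^d$, let \textup{(B)} hold with $V=\R^d$, and suppose that $p(y)\ge c\,y_1\cdots y_d$ on $\Omega$. Then $E|\F|$ and $E|\L|$ differ by $O((\log N)^C/N)$ from their values for $n$ i.i.d.\ points with density $f$.
\end{theorem}

Under (B), therefore, \cite[Theorem 2]{hsiao12} and the Scalarization Gap Theorem of \cite{hsiao16} hold for dyads. The theorem also covers the criteria $|\Delta x|,|\Delta y|$ of the first experiment, for which $p(y)=\prod_l(2y_l-y_l^2)$.

\subsection{Dyads in a diamond}

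\begin{theorem}\label{thm:diamond}
For samples uniform on $[0,1]^2$ and the criteria $|\Delta x|+|\Delta y|$ and $|\Delta x|-|\Delta y|$,
\[
E|\F\setminus\L|\sim E|\F|\sim\tfrac23\sqrt{\pi n}.
\]
\end{theorem}

The constant is $1.1816\ldots$. The curve fitted to the second experiment in \cite{hsiao12} is $1.1642\,n^{0.5007}$, which is about $1.1812\sqrt n$ at the largest simulated size, $n=10^9$.

\section{Conclusion}

The i.i.d.\ formula for the expected size of the first Pareto front holds for dyads when $r=o(p^{3/2})$, and it can fail when $r=O(p^{3/2})$. The i.i.d.\ formula for the variance fails already for simple criteria, although the fluctuations remain Gaussian. We do not claim that our rate of normal approximation is optimal when the first term of \eqref{eq:var} dominates; for independent points better rates are known \cite{lsy}. The fluctuations in the regime of Theorem \ref{thm:sharp} remain open.

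\appendix

\section{Proofs of Theorems \ref{thm:mean} and \ref{thm:sharp}}\label{app:mean}

We begin with three preliminary results. For a Borel set $B$, let $v_m(B)$ be the probability that no dyad of $m$ samples lies in $B$, with $v_m=1$ for $m\le1$.

\begin{lemma}\label{lem:void}
Let $p=\mu(B)>0$, $r=P(D_{12},D_{13}\in B)$ and $\lambda=\min(\sqrt p,\,p^2/r)$. With absolute constants, for $m\ge1$,
\[
v_m(B)\le Ce^{-c\lambda m},\qquad \Big|v_m(B)-e^{-\binom m2p}\Big|\le Cm^3r\,e^{-c\lambda m}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil2/\lambda\rceil$, and let $S$ count the dyads of $k$ samples that lie in $B$. Then $ES\ge k^2p/4\ge1$ and $k^3r\le k^4p^2/2\le8(ES)^2$. Hence
\[
ES^2\le(ES)^2+ES+k^3r\le10(ES)^2,
\]
so $P(S>0)\ge\frac1{10}$. Disjoint groups of $k$ samples are independent, so $v_m\le(9/10)^{\lfloor m/k\rfloor}$. This proves the first bound.

For $j\ge2$ let $\mathcal E$ be the event that no dyad of the first $j$ samples lies in $B$. By Bonferroni's inequalities, union bounds and independence,
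\begin{align*}
0&\le jP(\mathcal E,\ D_{1,j+1}\in B)-(v_j-v_{j+1})\le\tbinom j2r\,v_{j-2},\\
0&\le p\,v_{j-1}-P(\mathcal E,\ D_{1,j+1}\in B)\le jr\,v_{j-2},\\
0&\le v_{j-1}-v_j\le jp\,v_{j-2}.
\end{align*}
Since $p^2\le r$ and $|e^{-jp}-1+jp|\le j^2p^2/2$, we obtain $|v_{j+1}-e^{-jp}v_j|\le3j^2r\,v_{j-2}$. This also holds for $j=1$. Iterating gives
\[
\Big|v_m-e^{-\binom m2p}\Big|\le3m^2r\sum_{j=1}^{m-1}v_{j-2}\,e^{-p(m-1-j)^2/2}.
\]
As $p(m-1-j)^2/2\ge\lambda(m-1-j)-\frac12$, the first bound shows that each summand is at most $Ce^{-c\lambda m}$.
\end{proof}

\begin{lemma}\label{lem:count}
For every Borel set $A$,
\[
0\le n\int_Av_{N-2}(Q_y)\,\mu(dy)-E|\F_A|\le2nN\,E\big[v_{N-3}(Q_{D_{12}});\ D_{12}\in A,\ D_{13}\preceq D_{12}\big].
\]
\end{lemma}

\begin{proof}
The integral is the probability that $D_{12}\in A$ and no dyad of the samples $3,\dots,N$ lies in $Q_{D_{12}}$. Dyads with disjoint indices are almost surely distinct, so this event is necessary for $D_{12}\in\F_A$. If, in addition, none of the $2(N-2)$ dyads sharing one index with $D_{12}$ lies in $Q_{D_{12}}$, then $D_{12}$ is a point of $\F_A$ that equals no other dyad. A union bound over these $2(N-2)$ dyads finishes the proof.
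\end{proof}

Writing $\lambda(y)=\min(\sqrt{p(y)},\,p(y)^2/r(y))$, the two lemmas give
\begin{equation}\label{eq:upper}
E|\F_A|\le Cn\int_Ae^{-cN\lambda(y)}\,\mu(dy).
\end{equation}

\begin{lemma}\label{lem:geom}
Assume \textup{(A)}. There are constants $C_0,C_1$ such that the following hold uniformly for $z\in\overline T$ and small $t>0$. If $|y-z|\le t$, then $Q_y$ lies within distance $C_0t$ of $z$. For $y=z+t\nu(z)$,
\begin{equation}\label{eq:simplex}
p(y)=a(z)t^d(1+O(t)),\qquad \mu(dy)=f(z)(1+O(t))\,dt\,dz,\qquad a(z)=\frac{f(z)}{d!\,\nu_1(z)\cdots\nu_d(z)}.
\end{equation}
Finally, with $\bar r(t)=\sup\{r(y):y\in V,\ p(y)\le C_1t^d\}$, we have $r\le\bar r(t)$ on $T_t$ and
\begin{equation}\label{eq:share}
P(D_{12}\in T_t,\ D_{13}\preceq D_{12})\le Ct^{1-d}\,\bar r(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $|y-z|\le t$ and $w\in Q_y$. By compactness and \eqref{eq:pareto}, $|w-z|\to0$ uniformly as $t\to0$. Since the boundary is $C^2$, we then have $\nu(z)\cdot(w-z)\ge-C|w-z|^2$. Also $w_l-z_l\le t$ for all $l$, and the $\nu_l$ are bounded below on $\overline T$. It follows that $|w-z|\le C(t+|w-z|^2)$, and so $|w-z|\le C_0t$.

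At this distance from $z$ the boundary is within $O(t^2)$ of its tangent plane. Hence $Q_{z+t\nu}$ lies between two right simplices with legs $(t\pm O(t^2))/\nu_l(z)$. This gives \eqref{eq:simplex}, as in \cite{hsiao12}.

For \eqref{eq:share}, take a $t$-net $\{z_k\}$ of $T$ with $O(t^{1-d})$ points, and put $y_k=z_k+2t(1,\dots,1)$. The sets $Q_{y_k}$ cover $T_t$, and $p(y_k)\le C_1t^d$ by the first claim. Thus $r\le\bar r(t)$ on $T_t$, and the probability in \eqref{eq:share} is at most $\sum_kr(y_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
In both cases $r\le Cp^{3/2}$ on $V$, so $\lambda(y)\ge ct^{d/2}$ at depth $t$. Write $\bar r(t)=\epsilon(t)t^{3d/2}$. The function $\epsilon$ is bounded. It tends to $0$ as $t\to0$ in case (i), and it is $O(t^{d(u-1/2)})$ in case (ii).

Let $n'=\binom{N-2}2$. Split $T_h$ into the shells $T_t\setminus T_{t/2}$ with $t=h,h/2,\dots$, and put $x=Nt^{d/2}$. Lemmas \ref{lem:void}--\ref{lem:geom} give
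\begin{align*}
\Big|E|\F_{T_h}|-n\int_{T_h}e^{-n'p}\,d\mu\Big|
&\le C\sum_t\big(N^5t+N^3t^{1-d}\big)\,\bar r(t)\,e^{-cNt^{d/2}}\\
&=CN^{2-\frac2d}\sum_t\epsilon(t)\,x^{\frac2d}(x^3+x)e^{-cx}.
\end{align*}
Here $x$ runs through a geometric progression, and $t=(x/N)^{2/d}$. So the last sum is $o(1)$ in case (i) and $O(N^{1-2u})$ in case (ii).

By \eqref{eq:simplex}, $|e^{-n'p(y)}-e^{-n'a(z)t^d}|\le Cnt^{d+1}e^{-cnt^d}$. Therefore
\[
n\int_{T_h}e^{-n'p}\,d\mu=n\int_T\int_0^\infty f(z)e^{-n'a(z)t^d}\,dt\,dz+O\big(n^{1-\frac2d}\big)=\gamma(T)\,n\,(n')^{-\frac1d}+O\big(n^{1-\frac2d}\big).
\]
Since $n'/n=1+O(n^{-1/2})$ and $d\ge2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:global}]
On $\Omega$ we have $\lambda\ge c\sqrt p$ and $p(y)\ge c\operatorname{dist}(y,\partial\Omega)^d$. By \eqref{eq:upper}, points beyond any fixed distance from $\partial\Omega$ contribute $o(1)$. So the value of $h$ is immaterial, and the second claim follows from the first. For Borel $S\subset\partial\Omega$, \eqref{eq:upper} also gives
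\begin{equation}\label{eq:S}
n^{-\frac{d-1}d}E|\F_{S_h}|\le C\int_S\int_0^{hn^{1/d}}\exp\Big(-c\sqrt{np(z+sn^{-1/d}\nu)}\Big)\,ds\,dz\le C\int_Sdz.
\end{equation}
Compact subsets of $T\cap\mathcal P$ satisfy (A). Theorem \ref{thm:mean}, inner regularity and \eqref{eq:S} therefore show that $T\cap\mathcal P$ contributes $\gamma(T\cap\mathcal P)$ in the limit.

To see that $T\setminus\mathcal P$ contributes nothing, it suffices, by dominated convergence in \eqref{eq:S}, to show that $p(z+t\nu)/t^d\to\infty$ for $z\notin\mathcal P$. By Fatou's lemma it is enough to find a point $w$ and a set of vectors $v$ of infinite volume, each of which satisfies $w+tv\in\Omega\cap Q_{z+t\nu}$ for small $t$.

If $\nu_l(z)\le0$ for some $l$, take $w=z$ and the set $\{v\preceq\nu(z):v\cdot\nu(z)>0\}$. It has interior points and is stable under decreasing $v_l$, so its volume is infinite. Otherwise $\delta=\min_l\nu_l(z)>0$, and there are $w\in Q_z$ and $l$ with $w_l<z_l$. There is an open half-space of vectors $v$ with $w+tv\in\Omega$ for small $t$. Take those that satisfy $|v_k|<\delta$ for all $k\ne l$.
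\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{The bounds.} At depth $t$ we have $\lambda\ge cp^{1-u}\ge ct^{d(1-u)}$. Put $t_*=N^{-1/(d(1-u))}$. Then \eqref{eq:upper} gives $E|\F_{T_h}|\le CN^2t_*=CN^{\eta_+}$.

Next let $t$ be a large constant multiple of $t_*$. By Lemma \ref{lem:geom} there are at least $ct^{1-d}$ disjoint sets $\Omega\cap Q_{z+t\nu}$ inside $T_h$. By Lemma \ref{lem:void}, each contains a dyad with probability at least $\frac12$, and it then contains a point of $\F$. Thus $E|\F_{T_h}|\ge ct_*^{1-d}$, which is the lower bound for $u\le1/d$.

For $u\ge1/d$ take instead $t=\theta N^{-1/(du)}$, with $\theta>0$ small. We have $\mu(T_t)\ge ct$. By \eqref{eq:simplex} and \eqref{eq:share}, the probability that $D_{12}\in T_t$ and another dyad lies in $Q_{D_{12}}$ is at most
\[
Ct\,(N^2t^d+Nt^{du})\le Ct\,(\theta^d+\theta^{du}),
\]
where we used $u\le\frac12$. For small $\theta$ this gives $E|\F_{T_h}|\ge cN^2t\ge cN^{\eta_-}$.

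\emph{The examples.} Use orthonormal coordinates $(w,t)\in\R^{d-1}\times\R$, with the $t$-axis along $(1,\dots,1)$. In these coordinates let $\Omega=(0,1)^d$ and $T=(\frac13,\frac23)^{d-1}\times\{0\}$. Distinct points with equal $t$ are incomparable, and points with equal $w$ form a chain. Set
\[
m=\max(1,\lceil du\rceil)\le d-1,\qquad b=1-du/m\in[0,1].
\]
A sample consists of independent uniform variables $\omega_i,t_i,\rho_i\in(0,1)$, $w_i\in(0,1)^{d-1}$ and $\zeta_i\in(0,1)^m\times\{0\}^{d-1-m}$. Let $s_i$ be the power of $2$ with $s_i\le t_i<2s_i$. If $\omega_i<\omega_j$, we say that $i$ \emph{leads} the pair, and we define
\[
\text{(a)}\quad D_{ij}=\big(w_i+\varepsilon t_i^b\zeta_j,\ t_i\big),\qquad
\text{(b)}\quad D_{ij}=\big(w_i+s_i\lfloor s_i^{b-1}\zeta_j\rfloor,\ (1+\rho_j)s_i\big).
\]
Here $\varepsilon\in(0,1]$ is fixed, the floor acts coordinatewise, and the first component is reduced modulo $1$. In both cases $D_{12}$ is uniform on $\Omega$, so (A) holds.

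We check that $r\le Kp^{1+u}$ near $\overline T$, which is automatic for $u=0$. Let $u>0$, and let $y$ have depth $t$, so that $p(y)$ is of order $t^d$. Given $X_1$, the probability that $2$ leads and $D_{12}\in Q_y$ is at most $Ct^d$. Let $\ell(X_1)$ be the conditional probability that $1$ leads and $D_{12}\in Q_y$. It vanishes unless $t_1\le2t$. Averaging over $w_1$ gives $E[\ell\mid t_1]\le Ct^{d-1}$. Averaging over $\zeta_2$ gives $\ell\le C(t/t_1^b)^m$, because the rounding in (b) moves each coordinate by at most $s_1\le t$. Since $bm=m-du<1$,
\[
r(y)\le Ct^{2d}+Ct^{d-1+m}\int_0^{2t}s^{-bm}\,ds\le Ct^{d(1+u)}.
\]

Consider (a), with $\varepsilon=1$ if $u=0$. Then $\tau\le\varepsilon\tau^b$ for small $\tau$. The event that $1$ leads, $t_2>\frac12$ and $D_{12}\in T_\tau$ has probability $3^{1-d}\tau/4$. On this event no other dyad led by $1$ or $2$ lies in $Q_{D_{12}}$, almost surely. Another sample $k$ can lead a dyad in $Q_{D_{12}}$ only if $t_k\le\tau$ and $w_k$ lies in a set, determined by $D_{12}$, of volume $C(\varepsilon\tau^b)^m\tau^{d-1-m}$. This has probability at most $C_2\varepsilon^m\tau^{d(1-u)}$, where $C_2$ depends only on $d$. Choose $\tau$ to make this bound equal to $1/(2N)$. Then for large $N$,
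\[
E|\F_{T_h}|\ge c\,\varepsilon^{-m/(d(1-u))}N^{\eta_+},
\]
with $c$ depending only on $d$. So $\eta_+$ is attained. Letting $\varepsilon$ be small proves the claim for $u=\frac12$.

In (b), a sample with $s_i=s$ leads dyads with at most $Cs^{-du}$ different values of $w$. So it leads at most $\min(N,Cs^{-du})$ points of $\F$. The expected number of such samples is $Ns$. By \eqref{eq:upper}, depths exceeding $t_*\log^2N$ contribute $o(1)$. Summing over powers of $2$,
\[
E|\F_{T_h}|\le o(1)+\sum_{s\le t_*\log^2N}Ns\min(N,Cs^{-du})\le CN^{\eta_-}(\log N)^C.
\]
Indeed, if $du\le1$ the largest term is $Nt_*^{1-du}=t_*^{1-d}$ up to logarithms, and if $du>1$ it occurs at $s$ of order $N^{-1/(du)}$.
\end{proof}

The corners of $\Omega$ play no role in these examples. Composing with a volume-preserving map that is the identity near $\overline T$ replaces $\Omega$ by a smooth domain in $\{t>0\}$ and leaves $\F_{T_h}$ unchanged.

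\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Write $a\lesssim b$ for $a\le C(\log N)^Cb$, and put $q=n^{-1/d}$. Note that $Nq\ge1$. A quantity is \emph{negligible} if it is $O(N^{-k})$ for every $k$. All counts of dyads below are bounded by a power of $N$, so events of negligible probability can be discarded when computing their moments. Let $\Pi$ be a Poisson process with intensity $n\mu$. We need two further lemmas, the first of which is a standard consequence of the Chen--Stein method.

\begin{lemma}\label{lem:tv}
If $P(D_{12}\in B\mid X_1)\le p_*$ almost surely, then the point process of dyads in $B$ is within total variation distance $CN^3p_*^2$ of $\Pi\cap B$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 2]{agg}. Let $(I_a)$ be finitely many indicators, and suppose that each $I_a$ is independent of the family of indicators outside a neighborhood $\mathcal N_a\ni a$. The theorem bounds the total variation distance from $(I_a)$ to independent Poisson variables with the same means by
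\[
4\sum_a\sum_{b\in\mathcal N_a}EI_a\,EI_b+4\sum_a\sum_{b\in\mathcal N_a\setminus\{a\}}E[I_aI_b].
\]
Take a finite partition $\{B^k\}$ of $B$ and the indicators $\one\{D_{ij}\in B^k\}$, two of which are neighbors if they share a sample. Both sums are at most $2nNp_*^2$, whatever the partition. Now refine along partitions that generate the Borel sets.
\end{proof}

\paragraph{Cells.} Let $t_N=q\log^2N$, $A=T_{t_N}$ and $G=|\F_A|$. By \eqref{eq:upper}, $|\F_{T_h}|-G$ is negligible in $L^2$, so it suffices to prove the theorem for $G$.

A cubic grid of mesh $t_N$ cuts $A$ into $M\le Cnq$ nonempty cells $A_\alpha$. By Lemma \ref{lem:geom}, there is a ball $B_\alpha\subset V$ of radius $Ct_N$ containing $Q_y$ for all $y\in A_\alpha$. Thus $G=\sum_\alpha\xi_\alpha$, where $\xi_\alpha=|\F_{A_\alpha}|$ is determined by the dyads in $B_\alpha$ and is at most their number. Call $\alpha$ and $\beta$ \emph{adjacent} if $B_\alpha\cap B_\beta\ne\emptyset$. Each cell is adjacent to $O(1)$ cells, itself included. By (B),
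\[
P(D_{12}\in B_\alpha\mid X_1)\le p_*:=CN^{-2}(\log N)^{2d}.
\]

\paragraph{Resampling.} We may assume that $U_{ij}=W_{ij}+W_{ji}$ modulo $1$, with all $W_{ij}$ independent and uniform. The dyads are then functions of the independent variables $Z_i=(X_i,(W_{ij})_j)$. Moreover $E[\xi\mid Z_i]=E[\xi\mid X_i]$ for every bounded function $\xi$ of the dyads.

Let $Z'$ and $Z''$ be independent copies of $Z$. Regard $Z_i,Z_i',Z_i''$ as three \emph{vertices} of index $i$. Two vertices with different indices determine a dyad, and we call them an \emph{$\alpha$-edge} if this dyad lies in $B_\alpha$. Integrating out one leaf at a time gives the following fact.
\begin{itemize}
\item[($*$)] Fix a forest with $k$ edges, and assign a cell to each edge. The probability that every edge is an $\alpha$-edge for its assigned cell $\alpha$ is at most $p_*^k$. This remains true conditionally on any one vertex.
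\end{itemize}
Say that $i$ \emph{touches} $\alpha$ if some vertex of index $i$ lies on an $\alpha$-edge. Let $m_i$ be the number of cells touched by $i$. For $i\ne j$, let $\mathcal C_{ij}$ be the set of cells touched by both $i$ and $j$, and let $m_{ij}=|\mathcal C_{ij}|$.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] There is a deterministic $L\lesssim1$ such that, outside an event of negligible probability, there are at most $L$ $\alpha$-edges for every $\alpha$, and $m_i+\sum_{j\ne i}m_{ij}\lesssim Nq$ for every $i$.
\item[(b)] The expected number of non-adjacent pairs of cells in $\mathcal C_{ij}$ is $\lesssim q^2$, and $Em_{ij}^2\lesssim q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell=\lceil(\log N)^{2d+1}\rceil$ and $L=2\ell^2$. A graph with more than $L$ edges contains a star or a matching with $\ell$ edges. By ($*$), the probability that the $\alpha$-edges contain one is at most $[3N(3Np_*)^\ell+(9N^2p_*)^\ell]/\ell!$, which is negligible.

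Given a vertex, the number of its dyads in $\bigcup_\alpha B_\alpha$ is a sum of independent indicators with mean at most $3NMp_*\lesssim Nq$. Each dyad lies in $O(1)$ balls, so Chernoff's bound gives $m_i\lesssim Nq$ outside an event of negligible probability. Each cell is touched by at most $2L$ indices, so $\sum_jm_{ij}\le2Lm_i$.

(b) Call the six vertices of index $i$ or $j$ \emph{inner}, and the others \emph{outer}. If $\alpha\in\mathcal C_{ij}$, then the $\alpha$-edges contain a \emph{witness} of one of three types:
\begin{enumerate}
\item[I.] one edge between inner vertices;
\item[II.] two edges, joining vertices of index $i$ and $j$ to two distinct outer vertices;
\item[III.] two edges, joining vertices of index $i$ and $j$ to a common outer vertex.
\end{enumerate}
By ($*$), a pattern with $v$ outer vertices that contains a forest with $k$ edges occurs with probability $\lesssim N^{v-2k}$. So types I and II have probability $\lesssim N^{-2}$, and type III has probability $\lesssim N^{-3}$. In particular, $Em_{ij}\lesssim MN^{-2}\lesssim q$.

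Witnesses for non-adjacent cells have no edge in common. If their union is a forest, it has probability $\lesssim N^{-4}$. Otherwise there are two cases.

If neither witness has type I, the union is a bipartite graph with four edges, and hence a $4$-cycle. Then $v=2$ and $k=3$, so the probability is again $\lesssim N^{-4}$.

If one witness has type I, the union has at most three edges. It is therefore a triangle, and the other witness has type III. There are only nine possible inner edges, so at most $O(1)$ cells have a witness of type I. The expected number of pairs of cells in this case is thus $\lesssim MN^{-3}$.

In total, the expected number of non-adjacent pairs is $\lesssim M^2N^{-4}+MN^{-3}\lesssim q^2$. The number of adjacent pairs is $O(m_{ij})$, so $Em_{ij}^2\lesssim q$.
\end{proof}

For $J\subset\{1,\dots,N\}$, let $Z^J$ be $Z$ with $Z_j$ replaced by $Z_j'$ for all $j\in J$. For $i\notin J$ write $\Delta_i\xi(Z^J)=\xi(Z^J)-\xi(Z^{J\cup\{i\}})$. Exchanging two vertices of index $i$ does not affect $\xi_\alpha$ unless $i$ touches $\alpha$. Hence, on the event of Lemma \ref{lem:graph}(a),
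\begin{equation}\label{eq:diff}
|\Delta_iG|\le Lm_i,\qquad|\Delta_i\Delta_j\xi_\alpha|\le2L\,\one\{\alpha\in\mathcal C_{ij}\},\qquad|\Delta_i\Delta_jG|\le H_{ij}:=2Lm_{ij}.
\end{equation}
These bounds hold whichever vertices are used at the other indices, and whichever two vertices of index $i$, or of index $j$, are exchanged.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{Step 1: the Poisson variance.} We view $G$ and $\xi_\alpha$ as functions of a point configuration. This step concerns independent points and parallels \cite{yukich}. By the Mecke formula,
\begin{gather*}
\Var G(\Pi)=n\int_Ae^{-np}\,d\mu+n^2\int_A\int_A\kappa_n(y,y')\,\mu(dy')\,\mu(dy),\\
\kappa_n(y,y')=\one\{y,y'\text{ incomparable}\}\,e^{-n\mu(Q_y\cup Q_{y'})}-e^{-n\mu(Q_y)-n\mu(Q_{y'})}.
\end{gather*}
The first term is $(\gamma(T)+o(1))nq$. Let $t$ be the larger of the depths of $y$ and $y'$. Then $|\kappa_n|\le e^{-cnt^d}$. Also $\kappa_n=0$ unless $Q_y$ meets $Q_{y'}$, which forces $|y-y'|\le Ct$.

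Substitute $y=z+qs\nu(z)$ and $y'=z+qw$. The integrand is dominated by $Ce^{-c(s^d+|w|^d)}$. Since $T$ is open, it converges almost everywhere to its analogue for the constant intensity $f(z)$ on $\{w:w\cdot\nu(z)>0\}$. The map $w_l\mapsto b\,\nu_l(z)w_l$, where $b^d=d!\,a(z)$, preserves $\preceq$ and carries this intensity to Lebesgue measure on $\mathbb H=\{w:\sum_lw_l>0\}$. Let $\kappa$ be defined like $\kappa_n$, with $\mathbb H$ and Lebesgue measure in place of $\Omega$ and $n\mu$. It is invariant under translations parallel to $\partial\mathbb H$. Since $c_df(z)b^{-1}dz=\gamma(dz)$, we obtain
\begin{equation}\label{eq:sigma}
\frac{\Var G(\Pi)}{nq}\to\sigma_d^2\,\gamma(T),\qquad\sigma_d^2=1+\frac1{c_d}\int_0^\infty\!\!\int_{\mathbb H}\kappa\big((s,0,\dots,0),w\big)\,dw\,ds.
\end{equation}

To see that $\sigma_d^2>0$, define for $y\in\Omega$
\begin{equation}\label{eq:g}
g(y)=E[G(\Pi\cup\{y\})-G(\Pi)]=\one_A(y)e^{-np(y)}-n\int_A\one\{y\preceq y'\}e^{-np(y')}\,\mu(dy').
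\end{equation}
By the Mecke formula, the variance of $\sum_{y\in\Pi}g(y)$ and its covariance with $G(\Pi)$ both equal $n\int g^2d\mu$. So $\Var G(\Pi)\ge n\int g^2d\mu$ by the Cauchy--Schwarz inequality. The same rescaling shows that $g(z+qs\nu/b)$ tends to
\[
\int_s^\infty\frac{x^{d-1}-(x-s)^{d-1}}{(d-1)!}\,e^{-x^d/d!}\,dx>0\qquad(s>0).
\]
Fatou's lemma now gives $\sigma_d^2>0$.

\emph{Step 2: the effect of one sample.} Define $g_\alpha$ like $g$, with $\xi_\alpha$ in place of $G$. It vanishes outside $B_\alpha$, and $|g_\alpha|\lesssim1$. Let $\mathcal D$ be the configuration of all dyads, $\mathcal D_1$ that of the dyads not involving sample $1$, and $\mathcal D_{1j}$ that of the dyads involving neither $1$ nor $j$. The identity
\[
\xi_\alpha(\mathcal D)-\xi_\alpha(\mathcal D_1)=\sum_{j=2}^N\big[\xi_\alpha(\mathcal D_{1j}\cup\{D_{1j}\})-\xi_\alpha(\mathcal D_{1j})\big]
\]
holds unless, for some $j$, the ball $B_\alpha$ contains both $D_{1j}$ and another dyad involving $1$ or $j$. By ($*$), this has probability at most $2N^2p_*^2\lesssim N^{-2}$ given $X_1$. Both sides are $O(L^2)$ on the event of Lemma \ref{lem:graph}(a).

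The configuration $\mathcal D_{1j}$ is independent of $(X_1,D_{1j})$. By Lemma \ref{lem:tv}, its restriction to $B_\alpha$ is within total variation distance $C(N^3p_*^2+Np_*)\lesssim N^{-1}$ of $\Pi\cap B_\alpha$, where the term $Np_*$ accounts for the two missing samples. So replacing $\mathcal D_{1j}$ by $\Pi$ changes the conditional expectation of each summand by $\lesssim p_*/N$. Therefore
\[
\Big\|E[\xi_\alpha\mid X_1]-E\xi_\alpha(\mathcal D_1)-(N-1)\int g_\alpha(y)f(y\mid X_1)\,dy\Big\|_{L^2}\lesssim N^{-2}.
\]
In particular, $\Var E[\xi_\alpha\mid X_1]\lesssim N^{-2}$. By \eqref{eq:g} and Fubini's theorem, $\int g(y)f(y\mid x)\,dy=q\psi_N(x)$ up to a uniformly negligible error. Summing over the cells gives
\begin{equation}\label{eq:proj}
\Big|\sqrt{\Var E[G\mid X_1]}-(N-1)q\sqrt{\Var\psi_N(X_1)}\Big|\lesssim MN^{-2}\lesssim q.
\end{equation}

\emph{Step 3: the remaining variance.} Let $\xi=\sum_S\xi^S$ denote the Hoeffding decomposition with respect to $Z_1,\dots,Z_N$. Put
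\[
R_{\alpha\beta}=\sum_{|S|\ge2}E[\xi_\alpha^S\xi_\beta^S]=\Cov(\xi_\alpha,\xi_\beta)-N\Cov\big(E[\xi_\alpha\mid X_1],E[\xi_\beta\mid X_1]\big),
\]
so that $\Var G=N\Var E[G\mid X_1]+\sum_{\alpha,\beta}R_{\alpha\beta}$. For adjacent cells, Step 2 and Lemma \ref{lem:tv} applied to $B_\alpha\cup B_\beta$ give
\[
|R_{\alpha\beta}-\Cov(\xi_\alpha(\Pi),\xi_\beta(\Pi))|\lesssim N^{-1}.
\]

For non-adjacent cells the Poisson covariance is zero, and we use a second-order form of the covariance identity in \cite[Lemma 2.3]{chat08}. For $i\ne j$, let $J_s$ be a random set containing each index other than $i,j$ independently with probability $1-s$. By orthogonality of the Hoeffding components,
\[
E\big[\Delta_i\Delta_j\xi_\alpha(Z)\,\Delta_i\Delta_j\xi_\beta(Z^{J_s})\big]=4\sum_{S\supset\{i,j\}}s^{|S|-2}E[\xi_\alpha^S\xi_\beta^S].
\]
Since $\int_0^1(1-s)s^{k-2}ds=1/(k(k-1))$, it follows that
\[
R_{\alpha\beta}=\frac14\sum_{i\ne j}\int_0^1(1-s)\,E\big[\Delta_i\Delta_j\xi_\alpha(Z)\,\Delta_i\Delta_j\xi_\beta(Z^{J_s})\big]\,ds.
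\]
By \eqref{eq:diff} and Lemma \ref{lem:graph}(b), the sum of $|R_{\alpha\beta}|$ over non-adjacent pairs is $\lesssim N^2q^2$. Hence
\[
\Big|\sum_{\alpha,\beta}R_{\alpha\beta}-\Var G(\Pi)\Big|\lesssim M/N+N^2q^2\lesssim nq^2.
\]
Together with \eqref{eq:sigma}, \eqref{eq:proj} and $N(N-1)^2\sim2\sqrt2\,n^{3/2}$, this proves \eqref{eq:var}. In particular, $\sigma^2:=\Var G\ge cN^2q$ for large $N$.

\emph{Step 4: normal approximation.} Define
\[
\phi_i=\Delta_iG(Z),\qquad\chi_i=\sum_{J\not\ni i}\frac{\Delta_iG(Z^J)}{\binom N{|J|}(N-|J|)},\qquad\Theta=\frac12\sum_i\phi_i\chi_i.
\]
Chatterjee's theorem \cite[Theorem 2.2]{chat08} applies to any square-integrable function $G$ of independent variables. It bounds the Wasserstein distance from $(G-EG)/\sigma$ to the standard normal law by
\begin{equation}\label{eq:chat}
\frac{\sqrt{\Var\Theta}}{\sigma^2}+\frac1{2\sigma^3}\sum_iE|\phi_i|^3.
\end{equation}
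The weights in $\chi_i$ sum to one, so $E\chi_i^2\le E\phi_i^2$. By Lemma \ref{lem:graph}(b), $\sum_{i\ne j}EH_{ij}^2\lesssim N^2q\lesssim\sigma^2$. Consequently
\begin{equation}\label{eq:grad}
\sum_iE\phi_i^2=2\sum_S|S|\,E(G^S)^2\le2\sigma^2+\frac12\sum_{i\ne j}E(\Delta_i\Delta_jG)^2\lesssim\sigma^2.
\end{equation}
On the event of Lemma \ref{lem:graph}(a) we have $|\phi_i|,|\chi_i|\lesssim Nq$. So the second term of \eqref{eq:chat} is $\lesssim Nq/\sigma$.

We bound $\Var\Theta$ by the Efron--Stein inequality in the $2N$ variables $(Z,Z')$. Let a tilde denote the result of replacing one of $Z_j,Z_j'$ by $Z_j''$. For $i\ne j$, both $\phi_i-\tilde\phi_i$ and $\chi_i-\tilde\chi_i$ are averages of terms that are zero or are second differences of $G$ in the indices $i,j$. On the same event they are at most $H_{ij}$ in absolute value, and so
\[
2|\Theta-\tilde\Theta|\le|\phi_j\chi_j|+|\tilde\phi_j\tilde\chi_j|+\sum_{i\ne j}H_{ij}(|\phi_i|+|\chi_i|)+\sum_{i\ne j}H_{ij}^2.
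\]
The matrix $H$, with zero diagonal, is symmetric and nonnegative, and its row sums are $\lesssim Nq$. Hence its operator norm is $\lesssim Nq$, and $(\sum_iH_{ij}^2)^2\lesssim(Nq)^2\sum_iH_{ij}^2$. Also $\tilde\phi_j\tilde\chi_j$ has the same law as $\phi_j\chi_j$. Squaring, summing over the $2N$ replacements and using \eqref{eq:grad}, we find
\[
\Var\Theta\lesssim(Nq)^2\Big(1+\sum_iE\phi_i^2+\sum_{i\ne j}EH_{ij}^2\Big)\lesssim(Nq)^2\sigma^2.
\]
Thus \eqref{eq:chat} is $\lesssim Nq/\sigma\le C\sqrt q$, which is the stated bound.
\end{proof}

\section{Proofs of Theorems \ref{thm:box} and \ref{thm:diamond}}\label{app:gap}

\begin{proof}[Proof of Theorem \ref{thm:box}]
We have $r(y)\le Ky_1\cdots y_d\,p(y)\le Cp(y)^2$, so $\lambda(y)\ge c\sqrt{y_1\cdots y_d}$. Let
\[
B=\{y\in\Omega:y_1\cdots y_d\le n^{-1}\log^4N\},
\]
which has volume $\lesssim N^{-2}$. By \eqref{eq:upper}, $\F\subset B$ outside an event of negligible probability. Since $B$ is a lower set in $\Omega$, $\F$ is then the front of the dyads in $B$. By (B), almost surely no two dyads agree in any coordinate, so $\L$ is a subset of $\F$ and is determined by $\F$.

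As in Lemma \ref{lem:graph}(a), $B$ contains $\lesssim1$ dyads outside an event of negligible probability. By Lemma \ref{lem:tv}, the dyads in $B$ are within total variation distance $\lesssim N^{-1}$ of $\Pi\cap B$. All of this applies equally to $n$ i.i.d.\ points with density $f$, which are a special case of the model. The expectations therefore differ by $\lesssim N^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diamond}]
Use the coordinates $s=|\Delta y|$ and $t=|\Delta x|$. They have density $4(1-s)(1-t)$ on $(0,1)^2$, and conditional density at most $4$ given one sample. The set $Q_{(s,t)}$ is the part of the square where $|s'-s|\le t-t'$. Integrating over $t'\le t/2$ and $|s'-s|\le t/2$ gives $p\ge ct^2\max(1-s,t)$. Hence $r\le4t^2p\le Cp^{5/3}$ and $\lambda\ge ct\sqrt{1-s}$. By \eqref{eq:upper}, the expected number of points of $\F$ with $s\notin(\varepsilon,1-\varepsilon)$ is at most $C\varepsilon\sqrt n$.

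Let $T=\{t=0,\ \varepsilon<s<1-\varepsilon\}$. Points with $s\in(\varepsilon,1-\varepsilon)$ outside $T_h$ contribute $o(1)$. On $T$, in the original coordinates, we have $f=2(1-s)$, $\nu=(1,1)/\sqrt2$ and $dz=\sqrt2\,ds$. Since $c_2=\sqrt{\pi/2}$, we get $\gamma(dz)=\sqrt{\pi(1-s)}\,ds$. Applying Theorem \ref{thm:mean} and letting $\varepsilon\to0$ gives $E|\F|\sim\frac23\sqrt{\pi n}$.

It remains to show that $E|\L|=o(\sqrt n)$. Consider the two rectangles given by $t\le\varepsilon/\sqrt n$ together with $s<\varepsilon$ or $s>1-\varepsilon$. For fixed $\varepsilon$, Lemma \ref{lem:void} applies to each with $\lambda\ge cN^{-1/2}$. So both contain a dyad, outside an event of negligible probability. Every weighted sum of the criteria is a positive multiple of $t+bs$ for some $b$. For each $b$, one of these two dyads has a smaller value than every dyad with $\varepsilon\le s\le1-\varepsilon$ and $t>\varepsilon/\sqrt n$. The expected number of dyads with $t\le\varepsilon/\sqrt n$ is at most $2\varepsilon\sqrt n$, and $\L\subset\F$ almost surely. Hence $\limsup E|\L|/\sqrt n\le C\varepsilon$ for every $\varepsilon>0$.
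\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{hsiao12} K.-J. Hsiao, K. S. Xu, J. Calder, and A. O. Hero III. Multi-criteria anomaly detection using Pareto depth analysis. In \emph{Advances in Neural Information Processing Systems 25}, 2012. arXiv:1110.3741.

\bibitem{hsiao16} K.-J. Hsiao, K. S. Xu, J. Calder, and A. O. Hero III. Multi-criteria similarity-based anomaly detection using Pareto depth analysis. \emph{IEEE Trans. Neural Netw. Learn. Syst.} 27, 2016. arXiv:1508.04887.

\bibitem{bns} O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. \emph{Theory Probab. Appl.} 11, 1966.

\bibitem{devroye} L. Devroye. Records, the maximal layer, and uniform distributions in monotone sets. \emph{Comput. Math. Appl.} 25, 1993.

\bibitem{bai} Z.-D. Bai, H.-K. Hwang, W.-Q. Liang, and T.-H. Tsai. Limit theorems for the number of maxima in random samples from planar regions. \emph{Electron. J. Probab.} 6, 2001.

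\bibitem{bx} A. D. Barbour and A. Xia. The number of two-dimensional maxima. \emph{Adv. Appl. Probab.} 33, 2001.

\bibitem{yukich} J. E. Yukich. Surface order scaling in stochastic geometry. \emph{Ann. Appl. Probab.} 25, 2015.

\bibitem{lsy} R. Lachi\`eze-Rey, M. Schulte, and J. E. Yukich. Normal approximation for stabilizing functionals. \emph{Ann. Appl. Probab.} 29, 2019.

\bibitem{ij} A. Ilienko and B. Jin. Pareto points in growing dimensions. arXiv:2603.18698, 2026.

\bibitem{bijm} C. Bhattacharjee, A. Ilienko, B. Jin, and I. Molchanov. From Gaussian to stable and back: non-Pareto points in growing dimension. arXiv:2611.01096, 2026.

\bibitem{sb} B. Silverman and T. Brown. Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.} 15, 1978.

\bibitem{lm} W. Lao and M. Mayer. $U$-max-statistics. \emph{J. Multivariate Anal.} 99, 2008.

\bibitem{dst} L. Decreusefond, M. Schulte, and C. Th\"ale. Functional Poisson approximation in Kantorovich--Rubinstein distance with applications to $U$-statistics and stochastic geometry. \emph{Ann. Probab.} 44, 2016.

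\bibitem{es} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9, 1981.

\bibitem{chat08} S. Chatterjee. A new method of normal approximation. \emph{Ann. Probab.} 36, 2008.

\bibitem{chat09} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.

\bibitem{jj} S. R. Jammalamadaka and S. Janson. Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances. \emph{Ann. Probab.} 14, 1986.

\bibitem{agg} R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 1989.

\end{thebibliography}

\end{document}
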